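# A Short Proof of the Third-Order Criterion for Submodular Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular mutual information replaces entropy by an arbitrary polymatroid function in the definition of mutual information. Iyer, Khargonkar, Bilmes and Asnani proved that it is monotone in each argument, and that it is submodular in each argument exactly when the third-order derivatives of the underlying function are non-negative. We read the whole theorem off one telescoping sum: with its other arguments fixed, the mutual information is a constant minus a sum of marginal gains. The gains are always decreasing, the third-order condition says that they are supermodular, and the converse is the case of a single summand. The proof never differentiates the mutual information, and it covers conditioning and overlapping arguments at the same time. We also revisit the standard examples and correct an accompanying hardness statement for query based summarization.

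## 1 Introduction

Submodular functions are standard models of coverage and diversity. The mutual information built from them measures how relevant one set of items is to another, and it is used in guided subset selection (Kothawade et al., 2022) and online covering (Gupta and Levin, 2025). To apply the usual greedy guarantee to it, one needs to know when it is itself submodular.

Let $\Omega$ be a ground set of $n$ elements, and write $A\cup i$ for $A\cup\{i\}$. A function $h:2^\Omega\to\mathbb R$ is **monotone** if $h(S)\le h(T)$ whenever $S\subseteq T$, and **decreasing** if $-h$ is monotone. It is **submodular** if $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$ for all $S,T$, and **supermodular** if $-h$ is submodular. Its **second-order** and **third-order derivatives** are
$$
\begin{aligned}
h^{(2)}(j,k;A)&=h(A\cup j\cup k)-h(A\cup j)-h(A\cup k)+h(A),\\
h^{(3)}(i,j,k;A)&=h^{(2)}(j,k;A\cup i)-h^{(2)}(j,k;A).
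\end{aligned}
$$
We use the familiar **second-order test**: $h$ is supermodular iff $h^{(2)}(j,k;A)\ge0$ for all $A$ and all distinct $j,k\notin A$ (Schrijver, 2003, Theorem 44.1; see also Appendix A.2). The letter $f$ always denotes a **polymatroid function**, meaning a monotone submodular function with $f(\emptyset)=0$.

The result we reprove is the main theorem of Iyer et al. (2021, Section 3). Their proof differentiates the mutual information twice in the free argument and compares the resulting second-order derivatives of $f$ by induction. It then obtains the converse by contradiction, and the conditional case by passing to a contraction of $f$. The shortest treatment we know is that of Gupta and Levin (2025, Section 1.4). They identify a third-order derivative with the drop in the mutual information of two *elements* on conditioning on a third. They then state the equivalence, leaving the passage from elements to sets to the reader.

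The ingredients used here are also known. The telescoping sum is the classical chain rule, recorded for submodular functions by Madiman and Tetali (2010) and for their mutual information by Gupta and Levin. Sign conditions on higher derivatives were studied by Foldes and Hammer (2005). Korula et al. (2018, Definition 2) already express the third-order condition as a supermodular inequality for marginal gains. Our contribution is to expand the *fixed* argument into these gains at the outset, after which each part of the theorem is a statement about one summand.

Section 2 gives the expansion. Section 3 states the theorem and compares the proofs. Section 4 treats examples, and Section 5 turns to optimization. The proofs for these three sections are in Appendices A, B and C respectively. The main theorem needs only Section 2 and Appendix A.

## 2 Submodular Information Quantities

**Gains:** Put $f(B\mid A)=f(A\cup B)-f(A)$. The gain of an element $i$, viewed as a function of the context, is
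$$\rho_i(A)=f(A\cup i)-f(A),\qquad A\subseteq\Omega .$$
In particular, $\rho_i(A)=0$ when $i\in A$.

**Submodular (Conditional) Mutual Information:** For any $A,B,C\subseteq\Omega$, not necessarily disjoint, put
$$I_f(A;B\mid C)=f(A\cup C)+f(B\cup C)-f(A\cup B\cup C)-f(C),$$
and let $I_f(A;B)=I_f(A;B\mid\emptyset)$.

**Lemma 1.** *Let $B=\{b_1,\dots,b_r\}$ and $C_t=C\cup\{b_1,\dots,b_{t-1}\}$. For every $A$,*
$$I_f(A;B\mid C)=f(B\mid C)-\sum_{t=1}^{r}\rho_{b_t}(A\cup C_t).\tag{1}$$

Indeed, the $t$-th summand is $f(A\cup C_{t+1})-f(A\cup C_t)$, so the sum equals $f(A\cup B\cup C)-f(A\cup C)$.

## 3 Properties of the Submodular Mutual Information

**Monotonicity and Submodularity:** The following is the theorem of Iyer et al., with the intermediate condition (c) added.

**Theorem 2.** *Let $f$ be a polymatroid function. For all $B$ and $C$, the functions $I_f(\cdot\,;B)$ and $I_f(\cdot\,;B\mid C)$ are monotone on $2^\Omega$. In general they are neither submodular nor supermodular. The following are equivalent:*

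- *(a) $I_f(\cdot\,;B\mid C)$ is submodular for all $B$ and $C$.*
- *(b) $I_f(\cdot\,;B)$ is submodular for all $B$.*
- *(c) Every gain $\rho_i$ is supermodular.*
- *(d) $f^{(3)}(i,j,k;A)\ge0$ for all $A$ and all distinct $i,j,k\notin A$.*
- *(e) For all distinct $j,k$, the function $f^{(2)}(j,k;\cdot)$ is monotone on the subsets of $\Omega\setminus\{j,k\}$.*

As in the original proof, the converse lets $B$ vary. This is necessary, since $I_f(\cdot\,;\emptyset)=0$ is submodular for every $f$.

**Comparison with Earlier Proofs:** Both earlier arguments work with differences of $I_f$. For example, to complete the derivation of Gupta and Levin, one uses the chain rule in the free argument to recognize $I_f(j;B\mid A)$ as a gain of $I_f(\cdot\,;B)$. One uses it again in the fixed argument to reduce to single elements, and then applies their identity. Monotonicity is a separate observation.

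Here the chain rule is applied once, to $f$ itself, and no difference of $I_f$ is formed. Monotonicity and submodularity follow in the same step, since both survive sums. Conditioning only changes the sets $C_t$ in (1). The converse and the counterexample both come from the one-term case of (1). The earlier proofs are already elementary, so the saving lies in replacing their separate steps by one formula.

## 4 Examples of Supermodular Gains

Condition (c) can be checked from a first derivative. This gives a quick verification of the families identified by Iyer et al. All weights and similarities below are non-negative.

**Lemma 3.** *The conditions of Theorem 2 hold for:*

- *weighted set cover, $f(A)=w\big(\bigcup_{a\in A}\gamma(a)\big)$;*
- *facility location, $f(A)=\sum_u\max_{a\in A}s_{ua}$, with $\max\emptyset=0$;*
- *concave over modular functions $f(A)=\psi(w(A))$, where $\psi(x)=\log(1+x)$ or $\psi(x)=x^p$ with $0<p\le1$.*

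## 5 Optimization Problems

**Query Based and Privacy Preserving Summarization:** Fix a query set $Q$, a private set $P$, a budget $\ell\ge1$, a polymatroid function $g$ and $\lambda\ge0$. Consider
$$\max_{A\subseteq\Omega,\ |A|\le \ell}\ I_f(A;Q\mid P)+\lambda g(A).$$
If $f$ satisfies (d), the objective is a polymatroid function by Theorem 2. For any polymatroid function, $\ell$ greedy steps attain at least $1-1/e$ times the maximum over sets of size at most $\ell$ (Nemhauser et al., 1978). This recovers the guarantees of Iyer et al. for the problem.

**Hardness without the Third-Order Condition:** Take $\lambda=0$ and $P=\emptyset$. Iyer et al. (2021, Section 5) also state that, for general $f$, no polynomial-time algorithm attains any positive, polynomial-time computable ratio $\alpha(n)$. This needs a qualification, because the summary $A$ may contain elements of $Q$.

**Lemma 4.** *Consider maximizing $I_f(A;Q)$ subject to $|A|\le\ell$, given a value oracle for $f$. Let $m=|Q|\ge1$.*

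1. *The ratio $\min(1,\ell/m)$ is attainable with $m$ oracle calls.*
2. *Suppose $\ell\le n-m$. For every randomized algorithm making at most $t$ calls, there is a polymatroid function $f$ with the following properties. The optimum is $1$ and is attained by a subset of $\Omega\setminus Q$. The algorithm's output $A$ has value $|A\cap Q|/m$, except with probability at most $(t+1)\big/\binom{n-m}{\ell}$.*

Thus the ratio $1/n$ is always attainable, and the hardness statement fails as printed. It holds if summaries must avoid $Q$: take $m=1$ and $\ell=\lfloor(n-1)/2\rfloor$ in part 2. Without that restriction, $\min(1,\ell/m)$ is asymptotically the best ratio whenever $\binom{n-m}{\ell}$ is superpolynomial. The construction adapts the classical device of hiding one dependent set in a uniform matroid (cf. Jensen and Korte, 1982).

## 6 Conclusion

With its other arguments fixed, submodular mutual information is a constant minus a sum of gains. It is monotone because the gains decrease, and it is submodular for every query exactly when the gains are supermodular. The expansion also shows that for one given query $B$, supermodularity of the gains of the elements of $B$ is enough.

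## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 2 (Monotonicity and Submodularity)

Each $\rho_i$ is decreasing. Indeed, for $S\subseteq T$, the inequality $\rho_i(T)\le\rho_i(S)$ is submodularity of $f$ if $i\notin T$, and monotonicity of $f$ if $i\in T$.

The map $A\mapsto A\cup C_t$ preserves inclusions, unions and intersections. So every summand in (1) is decreasing in $A$, and under (c) every summand is supermodular. This proves monotonicity and (c)⇒(a). The implication (a)⇒(b) is the case $C=\emptyset$. The implication (b)⇒(c) is the one-term case of (1), namely $I_f(A;\{i\})=f(\{i\})-\rho_i(A)$.

Conditions (d) and (e) restate (c). By definition, the numbers in (d) are the one-element increments of the functions in (e), so (d)⇔(e). Also by definition,
$$f^{(3)}(i,j,k;A)=\rho_i(A\cup j\cup k)-\rho_i(A\cup j)-\rho_i(A\cup k)+\rho_i(A).\tag{2}$$
The triples omitted from (d) impose no condition: (2) vanishes if one of $i,j,k$ lies in $A$, and it has the form $\rho_i(A)-\rho_i(A\cup x)\ge0$ if two of them coincide. Hence (d) is the second-order test for (c).

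Finally, let $f(A)=\min(|A|,2)$ on $\{1,2,3,4\}$, with $B=\{4\}$ and $C=\emptyset$. For $A\subseteq\{1,2,3\}$ we have $I_f(A;B)=1-\rho_4(A)=\mathbf 1[|A|\ge2]$. The pair $\{1\},\{2\}$ violates submodularity, and the pair $\{1,2\},\{1,3\}$ violates supermodularity. ∎

### A.2 The Second-Order Test

Iyer et al. take this test as a definition, and we recall its proof for completeness. Necessity is the supermodular inequality for $A\cup j$ and $A\cup k$. For sufficiency, write $S\setminus T=\{j_1,j_2,\dots\}$ and $T\setminus S=\{k_1,k_2,\dots\}$. Telescoping in both indices gives
$$h(S\cup T)+h(S\cap T)-h(S)-h(T)=\sum_{a,b}h^{(2)}\big(j_a,k_b;\,(S\cap T)\cup\{j_1,\dots,j_{a-1},k_1,\dots,k_{b-1}\}\big)\ge0.\qquad∎$$

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3 (Examples)

*Set cover.* Let $N_u$ be the set of elements that cover $u$. Then
$$\rho_i(A)=\sum_{u\in\gamma(i)}w_u\,\mathbf 1[A\cap N_u=\emptyset].$$
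Each indicator is supermodular: its value at $S\cup T$ is the smaller of its values at $S$ and $T$, and its value at $S\cap T$ is at least the larger. So (c) holds.

*Facility location.* We have
$$\max_{a\in A}s_{ua}=\int_0^\infty\mathbf 1[s_{ua}>\tau\text{ for some }a\in A]\,d\tau .$$
Hence $f$ is a non-negative combination of set cover functions, and (c) holds again.

*Concave over modular.* For $i\notin A$ we have $\rho_i(A)=\int_0^{w_i}\psi'(w(A)+\tau)\,d\tau$. Since $\psi'$ is convex, this is a convex function of $w(A)$. A convex function has non-decreasing increments, so (2) is non-negative for distinct $i,j,k\notin A$. So (d) holds. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 4 (Approximation and Hardness)

*Part 1.* By monotonicity, $I_f(A;Q)\le f(Q)$ for all $A$. For $A\subseteq Q$ we have $I_f(A;Q)=f(A)$. Add the elements of $Q$ one at a time and record the $m$ successive gains, which sum to $f(Q)$. Let $A$ consist of the $\min(\ell,m)$ elements with the largest recorded gains. Since gains are decreasing, $f(A)$ is at least the sum of their recorded gains, which is at least $\min(1,\ell/m)f(Q)$.

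*Part 2.* Put $V=\Omega\setminus Q$. Let $w$ give weight $1$ to each element of $V$ and weight $1/m$ to each element of $Q$. For $R\subseteq V$ with $|R|=\ell$, define
$$h_R(S)=w(S)-\frac1m\sum_{q\in Q}\mathbf 1[R\cup q\subseteq S],\qquad f_R=\min(h_R,\ell+1),\qquad f_0=\min(w,\ell+1).$$

Each indicator is supermodular, so $h_R$ is submodular. Adding an element increases the subtracted term by at most that element's weight, so $h_R$ is monotone. The gain of $i$ under $f_R$ is
$$\min\big\{h_R(S\cup i)-h_R(S),\ \max(0,\ell+1-h_R(S))\big\},$$
which is non-negative and decreasing in $S$. Thus $f_R$ is a polymatroid function, and likewise so is $f_0$.

We have $f_R(S)=f_0(S)$ unless $S\cap V=R$. Indeed, if $R\not\subseteq S$ nothing is subtracted, and if $S\cap V\supsetneq R$ both values are $\ell+1$.

Run the algorithm on $f_0$. Call $R$ *touched* if $R=S\cap V$ for a set $S$ that is queried or output. A run touches at most $t+1$ sets, so some $R$ is touched with probability at most $(t+1)/\binom{n-m}{\ell}$. Take $f=f_R$ for this $R$. Then
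$$I_f(R;Q)=\ell+1-\ell=1=f(Q),$$
so $R$ is optimal.

Whenever $R$ is untouched, the run on $f$ with the same random choices is identical, and its output $A$ does not contain $R$. None of $A$, $Q$ and $A\cup Q$ then contains $R$, and each has weight at most $\ell+1$. So $f$ agrees with $w$ on all three sets, and
$$I_f(A;Q)=w(A\cap Q)=|A\cap Q|/m.\qquad∎$$
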